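# The Price of Extra Consensus Iterations in Distributed Online Optimization with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Any-Batch Mirror Descent (DABMD) lets the $n$ nodes of a time-varying network run $k$ consensus iterations per round. With i.i.d. data, consensus serves only to cancel sampling noise, so a larger $k$ might be expected to be harmless. We show that it is not, and we find the worst-case exponents on two standard quadratic problems. We assume unconstrained Euclidean updates, a constant step size, and periodic, lazy, doubly stochastic weights. Under additive noise, if one iteration lowers the steady-state error by a factor $N$, then any number of iterations lowers it by a factor $\Omega(\sqrt N)$. On some networks, a second iteration takes this factor from $\Theta(n)$ down to $O(\sqrt n\log n)$. In noiseless isotropic linear regression, with the step size retuned for each $k$, extra iterations multiply the expected dynamic regret from the worst starting round by $O((n\log n)^{1/3})$. In high dimension this is attained up to a factor $\log n$. From a fixed starting round, again in high dimension, the worst-case factor is $\Theta(n)$, already for symmetric weights and $k=2$.

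## 1. Introduction

In distributed online learning, each computing node alternates between a gradient step on its own samples and an averaging step with its neighbors. When all samples come from one distribution, the nodes have the same expected cost. Averaging is then useful because it cancels independent errors. It lowers the error at a given step size, and it allows a larger step size.

A natural way to seek more of this benefit is to average several times per round. Eshraghi & Liang (2020) analyze this option for DABMD, with i.i.d. samples, random minibatch sizes, and a time-varying topology. One term of their regret bound decays exponentially in the number $k$ of consensus iterations, and their experiments show a lower cost for $k=5$ than for $k=1$. This suggests a sharper guarantee: on every network, $k$ iterations should be at least as good as one, up to a constant.

In this paper, we show that no such guarantee exists, even if communication is free, and we determine what can replace it. On a changing topology, the averaging done in one round decides which values meet in later rounds. Extra iterations can therefore cause the same errors to be averaged with one another again and again.

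**Contributions.** We consider unconstrained Euclidean DABMD with a constant step size, on periodic networks with lazy doubly stochastic weights. Our main tool is a dimension-free inequality that compares a product of averaging matrices with any of its subproducts. The table lists the largest factor by which passing from one iteration to $k$ iterations can worsen each measure. The upper bounds hold for all networks and all $k$. The examples exist for every $k\ge2$ and infinitely many $n$, and the regression examples need dimension polynomial in $n$.

| Measure | Upper bound | Example |
|---|---|---|
| Steady-state error, quadratic cost with additive noise | $O(\sqrt n)$ | $\Omega(\sqrt n/\log n)$ |
| Tuned regret, noiseless isotropic regression, worst starting round | $O((n\log n)^{1/3})$ | $\Omega((n/\log^2 n)^{1/3})$ |
| Tuned regret, same problem, fixed starting round | $n$ | $\Omega(n)$ |

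In each example, one iteration matches exact global averaging up to a constant factor. In the last example, two iterations are no better, up to a constant factor, than no communication at all.

## 2. Related Works

Our question connects the study of noise in decentralized learning with the comparison of Markov chains. We review both areas.

### 2.1. Noise in Decentralized Learning

Multiple consensus iterations are usually treated as a trade between accuracy and communication cost (Berahas et al., 2019; Ren et al., 2026). Koloskova et al. (2020) give upper bounds for changing topologies in terms of a contraction rate. Versini et al. (2026) and Takezawa et al. (2026) refine the analysis of decentralized SGD for a fixed weight matrix. Wang et al. (2026) show that stochastic push-pull can lose its linear speedup on time-varying digraphs, which concerns a different algorithm and different weights.

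The closest work on noise is that of Vogels et al. (2022). They measure variance reduction by an *effective number of neighbors* and relate it to the admissible step size on isotropic random quadratics. We adopt both the measure, in a slightly different normalization, and the test problem. For a fixed matrix, this measure can only improve with $k$. We are not aware of an earlier bound on how far it can deteriorate when the topology changes.

### 2.2. Extra Updates in Markov Chains

Peres & Winkler (2013) prove that extra updates cannot delay the mixing of a monotone system started from its top state. Holroyd (2011) gives small counterexamples without monotonicity. Choi & Wang (2025) observe that an added averaging step turns the fast lifted chain of Diaconis et al. (2000) into a diffusive one. Our first network uses this contrast between ballistic and diffusive motion.

Mixing times do not determine the steady-state error, which sums the noise of all ages. Our comparison inequality and our first network must therefore work at all time scales at once. The inequality tracks sums of largest entries, a device used by Lovász & Simonovits (1990) and by Hendrickx & Tsitsiklis (2013). The network uses offsets that are powers of two, as in the exponential graphs of Assran et al. (2019).

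## 3. Network Model and Problem Formulation

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\log$ has base two.

### 3.1. Time-Varying Computing Network

A *network* is a periodic sequence $(P_t)_{t\in\mathbb Z}$ of doubly stochastic $n\times n$ matrices, with $n\ge2$. Every matrix is *lazy*, meaning that its diagonal entries are at least $1/2$. This excludes parity effects, such as a swap that is undone when it is repeated.

Our upper bounds need no further assumption on the network and do not depend on the period. Our examples have undirected graphs whose union over a period is connected, as in Nedić & Ozdaglar (2009).

### 3.2. Distributed Online Optimization

In round $t$, node $i$ processes $b_{i,t}\ge1$ i.i.d. samples $\omega_{i,t}^s$. The batch sizes are i.i.d. with finite mean $b_{\rm avg}$, and they are independent of the samples. All nodes start from the same point. With the Euclidean regularizer, step size $\alpha>0$, and $k$ consensus iterations, DABMD on $\mathbb R^d$ is

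$$y_{i,t}=\sum_{j}[P_t^k]_{ij}\,x_{j,t},\qquad x_{i,t+1}=y_{i,t}-\frac{\alpha}{b_{i,t}}\sum_{s=1}^{b_{i,t}}\nabla f(y_{i,t},\omega_{i,t}^s).\tag{1}$$

The case $k=0$ means no communication. Let $f_t$ be the sum of the costs of all samples of round $t$, with minimizer $x_t^*$. The dynamic regret is

$$\mathrm{Reg}_T^d=\frac1n\sum_{i=1}^n\sum_{t=1}^T f_t(x_{i,t})-\sum_{t=1}^T f_t(x_t^*).$$

**Definition 1:** In the *additive noise problem*, $f(x,\omega)=\frac12(x-\omega)^\top Q(x-\omega)$ with $Q\succ0$. The samples have mean $x^*$ and finite covariance $\Sigma\ne0$, and $\alpha<2/\|Q\|$. The steady-state error $W_k$ is the long-run average, over nodes and rounds, of $\frac12\mathbb E(x_{i,t}-x^*)^\top Q(x_{i,t}-x^*)$. The *noise reduction* is $N_k=W_0/W_k$.

**Definition 2:** In the *regression problem*, $f(x,\omega)=\frac12(\omega^\top x-\omega^\top x^*)^2$, where $\mathbb E\,\omega\omega^\top=I$ and $\|\omega\|^2=d$. For example, $\omega$ may be uniform on $\{\pm1\}^d$. The initial point is at distance one from $x^*$. We put $\zeta=(d-1)\,\mathbb E[1/b_{i,t}]$.

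In the regression problem, $x^*$ minimizes every $f_t$, so the path length of the minimizers can be taken to be zero. For a run that starts in round $t_0$, the expected dynamic regret over an infinite horizon is $nb_{\rm avg}/2$ times

$$R_k(\alpha,t_0)=\sum_{t\ge t_0}\frac1n\sum_{i=1}^n\mathbb E\|x_{i,t}-x^*\|^2 .\tag{2}$$

The tuned regrets from a fixed start and from the worst start are, respectively,

$$R_k^\circ=\inf_\alpha R_k(\alpha,1),\qquad R_k^*=\inf_\alpha\max_{t_0}R_k(\alpha,t_0).$$

**Definition 3:** Let $\Phi_k(t,s)=P_t^kP_{t-1}^k\cdots P_{t-s+1}^k$, with $\Phi_k(t,0)=I$. The *collision probability* is

$$q_k(i,t,s)=\sum_j[\Phi_k(t,s)]_{ij}^2 .$$

We write $\bar q_k(s)$ for its average, and $\hat q_k(s)$ for its maximum, over all nodes $i$ and all rounds $t$ in a period.

Row $i$ of $\Phi_k(t,s)$ is the law of a *walker* that starts at $i$ and makes $k$ moves with each of $P_t,P_{t-1},\dots,P_{t-s+1}$, in that order. Thus $q_k(i,t,s)$ is the probability that two independent walkers coincide after $s$ rounds. It lies in $[1/n,1]$. It is non-increasing in $s$, because doubly stochastic matrices do not increase the Euclidean norm.

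## 4. Steady-State Error

We first bound the harm that extra iterations can do at a given step size. We then describe a network that nearly attains the bound.

### 4.1. Theoretical Results

We begin with a comparison of collision probabilities.

**Lemma 1** *Let $q$ stand for either $\bar q$ or $\hat q$. The following hold on every network and for every $k\ge1$.*

*(a) For all integers $j,s\ge1$, we have $q_k(js)\le\max\{4q_1(s),\,1028/j\}$.*

*(b) If $G,h\ge1$ and $q_1(s)\le G/\min\{s,h\}$ for all $s\ge1$, then*

$$q_k(s)\le\frac{4G}{h}+C\sqrt{\frac{G}{s+1}}\qquad\text{for all }s\ge0.$$

Lemma 1 is proved in App. A. It yields a square-root law.

**Theorem 2** *In the additive noise problem, every network and every $k\ge1$ satisfy*

$$N_k\ge c\sqrt{N_1}.$$

*In particular, $W_k\le C\sqrt n\,W_1$.*

The proof of Theorem 2 is given in App. B.

**Remark 1.** Equivalently, $W_k\le C\sqrt{W_0W_1}$. The bound involves no spectral gap, minimum weight, or connectivity interval. If $P_t$ is constant, then $\bar q_k(s)=\bar q_1(ks)$, and (7) in App. B gives $W_k\le W_1$. Any loss is therefore caused by the change of topology.

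### 4.2. Network Description

Fix $k\ge2$, and let $n=2m\ge8$ be a power of two. The nodes form two rings: ring 0 consists of the nodes $(a,0)$ and ring 1 of the nodes $(a,1)$, for $a\in\mathbb Z_m$.

We list the rounds in the order in which a walker meets them, that is, in decreasing time. They are grouped into stages $j\in\mathbb Z$ of $n$ rounds each. We maintain an offset $o$, equal to zero at the start of stage 0. With $\delta_j=\gcd(j,m/2)$, stage $j$ has three parts.

**Matching:** In one round, each node $(a,1)$ is averaged with $(a+o,0)$, with weights $1/2$.

**Drift:** For $2\delta_j$ rounds, ring 1 is idle. Each node $(a,0)$ gives weight $\frac3{4k}$ to $(a+1,0)$, weight $\frac1{4k}$ to $(a-1,0)$, and the rest to itself. The offset grows by $1/2$ in each of these rounds.

**Rest:** The remaining rounds use the identity matrix.

The offset is an integer at each matching and matters only modulo $m$, so the network is periodic. With $k$ iterations, a walker on ring 0 keeps pace with the offset, and each matching returns it close to where it left ring 1. With one iteration it falls behind, by amounts that range over all dyadic scales.

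**Lemma 3** *This network satisfies*

$$\hat q_1(s)\le C\Big(\frac{n}{n+s}+\frac1n\Big)\quad\text{for all }s\ge0,\tag{3}$$

$$q_k(i,t,s)\ge c\sqrt{\frac{n}{s\log n}}\quad\text{for all }i,t\text{ and all }s\ge n^2.\tag{4}$$

*There is also a network of symmetric matrices that satisfies (3) and (4) for all $k\ge n^3$.*

**Corollary 4** *On the networks of Lemma 3, consider the additive noise problem with $d=1$, $Q=1$, and $(1-\alpha)^2=1-1/(n^2\log n)$. Then*

$$N_1\ge cn,\qquad N_k\le C\sqrt n\log n .$$

Both statements are proved in App. C.

**Remark 2.** For $k=2$, every node of the first network has at most two neighbors per round, and all positive weights are at least $1/8$. Theorem 2 is thus tight up to a factor $\log n$ even for sparse graphs with constant weights.

## 5. Dynamic Regret with Tuned Step Sizes

A smaller step size compensates for extra noise but slows learning. In this section, we measure the net loss in the regression problem. We first record the range of possible regrets.

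**Lemma 5** *On every network and for every $k\ge0$,*

$$1+\zeta/n\le R_k^\circ\le R_k^*\le1+\zeta .$$

The left end is the tuned regret when all gradients are averaged centrally. The right end is the tuned regret without communication.

**Theorem 6** *In the regression problem, the following hold.*

*(a) On every network and for every $k\ge1$, we have $R_k^*\le C(n\log n)^{1/3}R_1^*$.*

*(b) On the networks of Lemma 3, if $n^3\log n\le\zeta\le2n^3\log n$, then*

$$R_1^*\le C\,\frac\zeta n,\qquad R_k^*\ge R_k^\circ\ge c\Big(\frac{n}{\log^2n}\Big)^{1/3}\frac\zeta n .$$

Lemma 5 and Theorem 6 are proved in App. D.

Part (a) compares with a single-iteration run that performs well from every starting round. If it is only known to perform well from round 1, then the factor $n$ allowed by Lemma 5 is attained up to a constant.

**Theorem 7** *In the regression problem, let $n\ge8$ and $\zeta\ge n^2$. There is a network of symmetric matrices on which*

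$$R_1^\circ\le C\,\frac\zeta n,\qquad R_k^\circ\ge\frac{\zeta}{32}\quad\text{for every }k\ge2 .$$

*The first bound is attained at a step size of order $n/\zeta$. For $k\ge2$, the expected regret is infinite at every step size $\alpha\ge16/\zeta$.*

The proof of Theorem 7 is given in App. E.

**Remark 3.** The network isolates one node at a time, and the error of that node grows while it is alone. Successive isolated nodes are briefly joined by a path of two edges. With one iteration, the amplified error cannot cross this path. With two or more, it crosses and is amplified again. This happens although $0\preceq P_t^k\preceq P_t$ in every round.

**Remark 4.** For each $k\ge2$, the separation in Theorem 7 also holds with a finite horizon and a compact domain, as assumed by Eshraghi & Liang (2020). Start at zero and project onto a centered ball. If both the radius and $\alpha$ exceed a large enough $\alpha_0\ge1$, then the second term of (2) alone exceeds $\zeta$. On $[0,\alpha_0]$, the unprojected partial sums of (2) are continuous in $\alpha$ and increase with the horizon. By compactness, some finite horizon makes all of them exceed $\zeta/64$. Up to that horizon the iterates are bounded, so the projection onto a large enough ball never acts.

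## 6. Conclusion

We have shown that the guarantees of DABMD cannot be sharpened to say that extra consensus iterations are harmless, even for i.i.d. data and quadratic costs. In our setting, the worst-case loss has exponent $1/2$ in $n$ for the steady-state error. For the tuned regression regret, it has exponent $1/3$ from the worst start and exponent $1$ from a fixed start. The first two results leave a gap of $\log n$, and their symmetric examples need large $k$. We have not treated non-quadratic costs, or step sizes that vary across rounds or nodes.

## A. Proof of Lemma 1

### A.1. Key Lemma

Let $S_r(v)$ be the sum of the $r$ largest entries of a nonnegative vector $v$, and let $\psi(v)=\sum_{r=1}^n(S_r(v)/r)^2$. Then

$$\|v\|^2\le\psi(v)\le4\|v\|^2.\tag{5}$$

The left inequality holds because $S_r(v)/r$ is at least the $r$-th largest entry. The right one is Hardy's inequality (Hardy et al., 1952, Theorem 326). We write $v_+$ for the entrywise positive part of a vector.

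**Lemma 8** *Let $A=A_\ell\cdots A_1$ be a product of lazy doubly stochastic matrices, and let $B$ be obtained by deleting some of the factors. For every probability vector $p$,*

$$\|(Ap-Bp)_+\|^4\le4\big(\psi(p)-\psi(Ap)\big).$$

*Proof.* Write $B=B_\ell\cdots B_1$ with $B_l\in\{A_l,I\}$. Let $p_l=A_l\cdots A_1p$ and $p_l'=B_l\cdots B_1p$. For a level $\theta>0$, put

$$u_l=(p_l-\theta\mathbf 1)_+,\qquad D_l(\theta)=\|(u_l-p_l')_+\|_1 .$$

Then $D_0=0$ and $D_l\le1$. Since $A_l$ is stochastic, $u_l\le A_lu_{l-1}$ entrywise. Hence

$$u_l-p_l'\le(A_l-B_l)u_{l-1}+B_l(u_{l-1}-p_{l-1}').$$

The columns of $B_l$ sum to one, so

$$D_l(\theta)\le D_{l-1}(\theta)+\|((A_l-I)u_{l-1})_+\|_1.\tag{6}$$

We next bound the last term. Let $v=p_{l-1}$ have sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$, and set $v_{(n+1)}=0$. Let $U_r$ be the set of the first $r$ indices in this order, and let $g_r=v_{(r)}-v_{(r+1)}$. Then $v=\sum_rg_r\mathbf 1_{U_r}$. Put

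$$\phi_r=\sum_{i\notin U_r}(A_l\mathbf 1_{U_r})_i=\|((A_l-I)\mathbf 1_{U_r})_+\|_1 .$$

By laziness, $A_l\mathbf 1_{U_r}$ is at least $1/2$ on $U_r$ and at most $1/2$ elsewhere. Thus $S_r(A_l\mathbf 1_{U_r})=r-\phi_r$. For every $r'$ we also have $S_r(A_l\mathbf 1_{U_{r'}})\le\min\{r,r'\}$. Since $S_r$ is sublinear and $S_r(v)=\sum_{r'}g_{r'}\min\{r,r'\}$, we obtain

$$\Delta_r:=S_r(v)-S_r(A_lv)\ge g_r\phi_r\ge0 .$$

Moreover, $u_{l-1}=\sum_rg_r'\mathbf 1_{U_r}$ with $0\le g_r'\le g_r\mathbb 1\{v_{(r)}>\theta\}$. So the last term of (6) is at most $\sum_r\Delta_r\mathbb 1\{v_{(r)}>\theta\}$.

We integrate this bound over $\theta\ge\varepsilon$, where $\varepsilon>0$. Using $(a-\varepsilon)_+\le a^2/(4\varepsilon)$ and $v_{(r)}^2\le S_r(v)^2/r^2\le S_r(v)/r^2$, the integral is

$$\sum_r\Delta_r(v_{(r)}-\varepsilon)_+\le\frac1{4\varepsilon}\sum_r\frac{S_r(v)\Delta_r}{r^2}\le\frac{\psi(p_{l-1})-\psi(p_l)}{4\varepsilon}.$$

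Finally, since $Bp\ge0$, we have $D_\ell(\theta)=\sum_i((Ap-Bp)_i-\theta)_+$. Summing over $l$ gives

$$\tfrac12\|(Ap-Bp)_+\|^2=\int_0^\infty D_\ell(\theta)\,d\theta\le\varepsilon+\frac{\psi(p)-\psi(Ap)}{4\varepsilon}.$$

Taking the infimum over $\varepsilon$ completes the proof. □

### A.2. Proof of the Lemma

Since $0\le Ap\le Bp+(Ap-Bp)_+$, Lemma 8 gives

$$\|Ap\|^2\le2\|Bp\|^2+4\sqrt{\psi(p)-\psi(Ap)}.$$

Fix $i$ and $t$. Let $p_l$ now denote row $i$ of $\Phi_k(t,ls)$, written as a column. Put $a_l=\|p_l\|^2$ and $\psi_l=\psi(p_l)$. With $t'=t-(l-1)s$, we apply the last inequality to

$$p=p_{l-1},\qquad A=\Phi_k(t',s)^\top,\qquad B=\Phi_1(t',s)^\top.$$

By convexity, $\|Bp\|^2\le\sum_{i'}p(i')\,q_1(i',t',s)$. Therefore

$$a_l\le2\delta+4\sqrt{\psi_{l-1}-\psi_l},\qquad a_l\le\psi_l\le4a_l\le4,$$

with $\delta=\hat q_1(s)$.

If $a_l$ and $\psi_l$ are replaced by their averages over $i$ and $t$, the same inequalities hold with $\delta=\bar q_1(s)$. This follows from double stochasticity and the concavity of the square root. The rest of the argument applies to both versions.

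Suppose that $a_j>4\delta$. Then $a_l>4\delta$ for all $l\le j$. For $1\le l\le j$, this gives $\psi_l\le32\sqrt{\psi_{l-1}-\psi_l}$, that is, $\psi_{l-1}\ge\psi_l+\psi_l^2/1024$. Hence

$$\frac1{\psi_l}-\frac1{\psi_{l-1}}\ge\frac1{1024+\psi_l}\ge\frac1{1028}.$$

It follows that $a_j\le\psi_j\le1028/j$, which proves (a).

Part (b) is trivial for $s<G$. For $s\ge G$, take $s'=\lceil\sqrt{sG}\rceil\le s$ and $j=\lfloor s/s'\rfloor\ge\frac14\sqrt{s/G}$. Then $q_1(s')\le G/h+\sqrt{G/s}$ and $q_k(s)\le q_k(js')$, so (b) follows from (a). □

## B. Proof of Theorem 2

We work in an eigenbasis of $Q$, with eigenvalues $\lambda_l$. In coordinate $l$, the sampling noise of round $t-s$ enters the decisions of round $t+1$ through the matrix $\alpha\lambda_l(1-\alpha\lambda_l)^s\Phi_k(t,s)$. The noise has variance $\Sigma_{ll}\mathbb E[1/b_{i,t}]$ and is uncorrelated across nodes and rounds. Therefore

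$$W_k=\sum_lc_lZ_k(\gamma_l),\qquad Z_k(\gamma)=\sum_{s\ge0}\gamma^s\bar q_k(s),\tag{7}$$

where $\gamma_l=(1-\alpha\lambda_l)^2<1$ and $c_l=\frac12\alpha^2\lambda_l^3\Sigma_{ll}\mathbb E[1/b_{i,t}]$.

Fix $\gamma\in[0,1)$. Let $h=\lfloor1/(1-\gamma)\rfloor$ and $G=\sum_{s<h}\bar q_1(s)\in[1,h]$. Then $h\le Z_0\le2h$. Since $\gamma^s\ge1/e$ for $s<h$, we also have $G\le eZ_1$. By monotonicity, $\bar q_1(s)\le G/\min\{s,h\}$, so Lemma 1(b) applies. Using

$$\sum_{s\ge0}\frac{\gamma^s}{\sqrt{s+1}}\le2\sqrt h+\frac{Z_0}{\sqrt h}\le4\sqrt h,$$

we get $Z_k\le8G+C\sqrt{Gh}\le C\sqrt{Z_0Z_1}$.

The Cauchy–Schwarz inequality in (7) now gives $W_k\le C\sqrt{W_0W_1}$. Finally, $\bar q_1\ge1/n$ gives $W_0\le nW_1$. □

## C. Proofs of Lemma 3 and Corollary 4

We give node $(a,1)$ the *label* $a$, and node $(a,0)$ the label $a-o$. A matching preserves the label of a walker and places it on a uniformly random ring, independently of the past.

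### C.1. One Iteration

Let $\theta=2\pi l/m$ with $|l|\le m/2$. One drift move on ring 0 has characteristic function

$$\chi=1-\frac{1-\cos\theta}{k}+\frac{\mathrm i\sin\theta}{2k}.$$

The label increments of complete stages are independent. That of stage $j$ has characteristic function $\frac12(1+\xi^{\delta_j})$, where $\xi=\chi^2e^{-\mathrm i\theta}$.

For $\theta\in[0,\pi]$, both $\chi$ and $e^{\mathrm i\theta/2}$ lie in the closed first quadrant, so $|e^{\mathrm i\theta/2}+\chi|\ge1$. Comparing imaginary parts, we find

$$|1-\xi|=|e^{\mathrm i\theta/2}+\chi|\,|e^{\mathrm i\theta/2}-\chi|\ge\sin\frac\theta2-\frac{\sin\theta}{2k}\ge\frac12\sin\frac\theta2\ge\frac{|l|}{m}.$$

Negative $\theta$ follows by conjugation.

Let $L\le m$ be a power of two. Among any $L$ consecutive stages, $\delta_j$ takes each of the values $1,2,4,\dots,L/2$. For $l\ne0$, the characteristic function of the label after these stages therefore has modulus at most

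$$\prod_{2^r<L}\Big|\frac{1+\xi^{2^r}}2\Big|=\frac{|1-\xi^L|}{L\,|1-\xi|}\le\frac{2m}{L|l|}.$$

By Parseval's identity, two independent walkers then have equal labels with probability at most

$$\frac1m\Big(1+2\sum_{l\ge1}\min\Big\{1,\frac{4m^2}{L^2l^2}\Big\}\Big)\le\frac1m+\frac8L\le\frac9L.$$

Any $(L+1)n$ consecutive rounds contain $L$ complete stages. Hence $\hat q_1(s)\le9/L$ for $s\ge(L+1)n$. For $s\ge2n$, taking the largest power of two $L\le\min\{m,s/(2n)\}$ proves (3). For $s<2n$, the bound (3) is trivial.

### C.2. Multiple Iterations

We lift the label to the real line. In a drift round, a walker on ring 0 makes $k$ moves, with total mean $1/2$ and total variance at most one. The mean equals the change of offset. So the label is a martingale whose variance is at most the number of drift rounds elapsed.

The pattern of drift rounds repeats every $m/2$ stages, that is, every $n^2/4$ rounds. Each repetition contains

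$$2\sum_{j=1}^{m/2}\gcd(j,m/2)=\frac n4\log n$$

drift rounds. For $s\ge n^2$, the variance after $s$ rounds is thus at most $\sigma^2=2s(\log n)/n$.

By Chebyshev's inequality, the label is within $2\sigma$ of its mean with probability at least $3/4$. This range covers at most $2(4\sigma+1)\le10\sigma$ nodes. The Cauchy–Schwarz inequality gives $q_k(i,t,s)\ge(3/4)^2/(10\sigma)$, which is (4).

### C.3. Symmetric Weights

We replace each pair of drift rounds by an idle round and a *weak* round. In a weak round, the offset first grows by one. The matching for the new offset is then applied with edge weight $n^{-3}$.

Consider one iteration. If the weak edges had weight zero, the argument of App. C.1 would apply with $\xi=e^{-\mathrm i\theta}$, which also satisfies $|1-\xi|\ge|l|/m$. Within $(L+1)n\le n^2$ rounds, the probability that either walker uses a weak edge is at most $2/n$. Thus $\hat q_1((L+1)n)\le9/L+2/n$, and (3) follows.

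Now let $k\ge n^3$. The label falls by one whenever the offset grows while the walker is on ring 0. Each weak round multiplies the covariance of the ring indicator with its past values by $(1-2n^{-3})^k\in[0,1/2]$, and each ordinary matching multiplies it by zero. Indicators that are $u$ weak rounds apart therefore have covariance at most $2^{-u}/4$. So the variance of the label is at most the number of weak rounds elapsed, and (4) follows as in App. C.2. □

### C.4. Proof of the Corollary

Let $h_0=n^2\log n$ and $\gamma=1-1/h_0$, so that $Z_0=h_0$. By (3),

$$\sum_{s<h_0}\hat q_1(s)\le Cn\log n=Ch_0/n.\tag{8}$$

Splitting $Z_1$ into blocks of $h_0$ terms, and using monotonicity and $\gamma^{h_0}\le1/e$, we get $Z_1\le Ch_0/n$. By (4),

$$Z_k\ge e^{-1}h_0\,\bar q_k(h_0)\ge\frac{c\,h_0}{\sqrt n\log n}.$$

The claims now follow from (7). □

## D. Proofs of Lemma 5 and Theorem 6

### D.1. Key Lemmas

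Put $\gamma=(1-\alpha)^2$ and $\beta=\alpha^2\zeta$. The minibatch gradient at $y$ is $\hat\Sigma(y-x^*)$, where $\hat\Sigma$ is the minibatch average of $\omega\omega^\top$. These matrices are independent across nodes and rounds. They satisfy $\mathbb E\hat\Sigma=I$ and $\mathbb E(\hat\Sigma-I)^2=\zeta I$.

Let $[M_t]_{ij}=\mathbb E\langle x_{i,t}-x^*,x_{j,t}-x^*\rangle$. Then (1) gives

$$M_{t_0}=\mathbf 1\mathbf 1^\top,\qquad Y_t=P_t^kM_t(P_t^k)^\top,\qquad M_{t+1}=\gamma Y_t+\beta\,\mathrm{diag}(Y_t).\tag{9}$$

All these matrices are positive semidefinite and entrywise nonnegative. Unrolling (9) gives a two-walker formula of the kind used for the parabolic Anderson model (Carmona & Molchanov, 1994):

$$[M_{t_0+\ell}]_{ii}=\mathbb E\big[\gamma^{\ell-X}(\gamma+\beta)^X\big].\tag{10}$$

Here two independent walkers start at $i$ in round $t=t_0+\ell-1$. The variable $X$ counts the rounds among $t,t-1,\dots,t_0$ that they enter at the same node. In particular, $\mathbb EX=\sum_{s<\ell}q_k(i,t,s)$.

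*Proof of Lemma 5.* Let $\mu_t=\mathbf 1^\top M_t\mathbf 1=\mathbf 1^\top Y_t\mathbf 1$. We have $\mu_t/n\le\operatorname{tr}Y_t\le\operatorname{tr}M_t$. Hence (9) gives $\mu_{t+1}\ge(\gamma+\beta/n)\mu_t$, and

$$(\gamma+\beta/n)^\ell\le\tfrac1n\operatorname{tr}M_{t_0+\ell}\le(\gamma+\beta)^\ell.\tag{11}$$

It remains to sum over $\ell$ and use $\min_\alpha\{(1-\alpha)^2+\alpha^2x\}=x/(1+x)$. □

By (11), if $R_k(\alpha,t_0)\le R<\infty$, then

$$\gamma+\beta/n<1,\qquad 1/R\le1-\gamma\le2\alpha,\qquad \zeta\le nR.\tag{12}$$

The next lemma is a discrete form of an argument of Khas'minskii (1959).

**Lemma 9** *Let $h\ge2$ be an integer, $\alpha=1/h$, and $\kappa=\beta/\gamma$, so that $\kappa\le4\zeta/h^2$. Let $X$ count the rounds, among $\ell$ consecutive ones, in which the pair of walkers lies in a prescribed set that may depend on the round. Suppose that the expected count over any $h$ consecutive rounds, from any initial pair, is at most $g$, where $\kappa g\le1/2$. Then*

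$$\gamma^\ell\,\mathbb E(1+\kappa)^X\le2e^{-\ell/h}.$$

*In particular, if $8\zeta\sum_{s<h}\hat q_k(s)\le h^2$, then $R_k^*\le3h$.*

*Proof.* Let $X'$ be the count over a block of at most $h$ rounds. Summing over increasing $r$-tuples of rounds and using the Markov property, we get $\mathbb E\binom{X'}r\le g^r$. Thus $\mathbb E(1+\kappa)^{X'}\le\sum_r(\kappa g)^r\le2$ from any initial pair. There are $\lceil\ell/h\rceil$ blocks and $\gamma^\ell\le e^{-2\ell/h}$, which proves the first claim.

By the Cauchy–Schwarz inequality, walkers started from any pair coincide after $s$ rounds with probability at most $\hat q_k(s)$. So we may take $g=\sum_{s<h}\hat q_k(s)$ in (10). Summing over $\ell$ gives $R_k(1/h,t_0)\le2(h+1)\le3h$ for every $t_0$. □

### D.2. Proof of Theorem 6(a)

Fix $\alpha$ with $R=\max_{t_0}R_1(\alpha,t_0)<\infty$. We first derive a bound on $q_1$.

With one iteration, both walkers stay in place in a given round with probability at least $1/4$. So (10) is at least $((\gamma+\beta)/4)^\ell$, which forces $\beta<4$. If $\alpha>1/2$, then $\zeta<16$, and Lemma 5 gives $R_k^*\le17\le17R$. We may therefore assume $\alpha\le1/2$. Put

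$$h=\lceil1/\alpha\rceil,\qquad G=\max_{i,t}\sum_{s<h}q_1(i,t,s).$$

Then $h\le2/\alpha\le4R$ and $\gamma^h\ge2^{-8}$.

For every $i$, $t\ge t_0$ and $u\ge0$, we have

$$\tfrac1n\operatorname{tr}M_{t+u}\ge\mu_{t+u}/n^2\ge\gamma^u[M_t]_{ii}/n^2 .$$

Summing over $u$ gives $[M_t]_{ii}\le2\alpha Rn^2$.

We now apply Jensen's inequality to (10) with $\ell=h$, choosing $i$ and $t_0$ so that $\mathbb EX=G$. This yields $2^{-8}(1+\beta)^G\le2\alpha Rn^2$. Since $\ln(1+\beta)\ge\beta/3$ and $2\alpha R\ge1$,

$$\alpha^2\zeta G\le3\ln(2^9\alpha Rn^2)\le C\alpha R\log n .$$

Therefore $\zeta G\le ChR\log n\le CR^2\log n$.

By monotonicity, $\hat q_1(s)\le G/\min\{s,h\}$. Lemma 1(b) and $\zeta\le nR$ then give, for every integer $H\ge2$,

$$\zeta\sum_{s<H}\hat q_k(s)\le\frac{4H\zeta G}{h}+C\sqrt{H\zeta\cdot\zeta G}\le CHR\log n+C\sqrt{HnR^3\log n}.$$

The right side is at most $H^2/8$ for $H=\lceil C_1(n\log n)^{1/3}R\rceil$, where $C_1$ is a large absolute constant. Lemma 9 gives $R_k^*\le3H$. Taking the infimum over $\alpha$ completes the proof. □

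### D.3. Proof of Theorem 6(b)

Let $h_0=n^2\log n$, so that $nh_0\le\zeta\le2nh_0$. Take $h=C_1h_0$ for a large absolute integer $C_1$. By (8) and monotonicity,

$$8\zeta\sum_{s<h}\hat q_1(s)\le CC_1h_0^2\le h^2.$$

Lemma 9 gives $R_1^*\le3h\le C\zeta/n$.

For the lower bound, suppose that $R=R_k(\alpha,1)<\infty$, and put $H=\lceil R\rceil$. By (12), $H\ge\zeta/n\ge n^2$. Unrolling (9) gives

$$Y_t=\gamma^{t-1}\mathbf 1\mathbf 1^\top+\beta\sum_{s=1}^{t-1}\gamma^{s-1}\Phi_k(t,s)\,\mathrm{diag}(Y_{t-s})\,\Phi_k(t,s)^\top .$$

Let $V=\sum_{t\ge1}\min_i[Y_t]_{ii}$, so that $1\le V\le R$. Let $q=\min_{i,t}q_k(i,t,H)$. We take diagonal entries in the last display, keep only the terms with $s\le H$, and sum over $t$. This gives

$$V\ge1+V\beta q\sum_{s=1}^H\gamma^{s-1}.$$

Since $V$ is finite, the coefficient of $V$ on the right is less than one. By (12), $\gamma^H\le1/e$ and $\beta\ge\zeta(1-\gamma)^2/4$. Hence

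$$1>\beta q\,\frac{1-\gamma^H}{1-\gamma}\ge\frac{\zeta q}{8H}\ge\frac{c\,\zeta}{H}\sqrt{\frac{n}{H\log n}},$$

where the last step uses (4). Consequently,

$$H^3\ge\frac{c\,\zeta^2n}{\log n}\ge c\Big(\frac\zeta n\Big)^3\frac{n}{\log^2n}.$$

Since $R\ge H/2$, the proof is complete. □

## E. Proof of Theorem 7

### E.1. The Network

Let $r=\lfloor n/4\rfloor\ge n/8$, $w=\lceil\zeta\rceil$, and $a_j=r+2j$. A set $U$ of nodes forms a *pool* in a round if the weight matrix on $U$ is $\frac12(I+\mathbf 1\mathbf 1^\top/|U|)$.

A period starts in round 1. In its first $rw$ rounds, all nodes form one pool. Then, for $j=1,\dots,r$, the following two steps take place.

1. *Phase $j$.* For $w$ rounds, node $a_j$ is isolated. The nodes below $a_j$ form one pool, and the nodes above $a_j$ form another.
2. *Hand-over $j$.* For one round, the only edges are those of the path $a_j,\ a_j+1,\ a_{j+1}$. Both have weight $1/4$.

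All matrices are symmetric and lazy, and every pool has at least $r$ nodes.

### E.2. One Iteration

Take $h=\lceil128\zeta/n\rceil\ge n$ and $\alpha=1/h$. Then $\kappa=\beta/\gamma\le n/(32h)$. We bound (10) with $t_0=1$.

We claim that a walker occupies the isolated node in at most one phase per period. Recall that it moves backward in time. Suppose that it is at $a_j$ in phase $j\ge2$. After its single move in hand-over $j-1$, it is at $a_j$ or $a_j-1$, and so it lies in the upper pool of phase $j-1$. The earlier hand-overs of that period involve only lower nodes. By induction, the walker stays in the upper pool in all earlier phases of the period, which proves the claim.

Each period opens with $rw$ rounds without isolation. So by round $\ell$, phase 1 has begun in at most $\ell/(rw)$ periods. The first walker is therefore isolated in at most $\ell/r$ phase rounds. There are also at most $\ell/w\le\ell/r$ hand-overs. Hence $X\le2\ell/r+X'$, where $X'$ counts the rounds that the two walkers enter at the same node of a pool.

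In each round spent in a pool, the first walker jumps to a uniform node of that pool with probability $1/2$. The expected number of its pool rounds, up to and including its first jump, is thus at most two. Given the round and the pool of that jump, its later positions have probability at most $1/r$ at every node, by double stochasticity. The second walker is independent of the first.

Lemma 9 therefore applies to $X'$ with $g=2+h/r\le10h/n$, for which $\kappa g\le1/2$. We obtain

$$[M_{1+\ell}]_{ii}\le e^{2\kappa\ell/r}\cdot2e^{-\ell/h}\le2e^{-\ell/(2h)}.$$

Summing over $\ell$ gives $R_1^\circ\le5h\le C\zeta/n$.

### E.3. Multiple Iterations

Let $k\ge2$. On its three nodes, the hand-over matrix $P$ has eigenvalues $1$, $3/4$ and $1/4$, and

$$[P^k]_{a_{j+1},a_j}=\frac13-\frac12\Big(\frac34\Big)^k+\frac16\Big(\frac14\Big)^k\ge\frac1{16}.$$

Suppose that $\alpha\ge16/\zeta$ and that the regret is finite. The first inequality of (12) gives $\alpha<2n/\zeta\le1/4$. Since $\beta\ge16\alpha$, we have $\gamma+\beta\ge1+14\alpha$, and

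$$\gamma(\gamma+\beta)\ge(1-2\alpha)(1+14\alpha)\ge1+5\alpha\ge1+64/\zeta .$$

As $w\ge\zeta\ge64$, it follows that $(\gamma(\gamma+\beta))^w\ge2^{64}$.

Let $\mu$ be the value of $\mathbf 1^\top M_t\mathbf 1$ at the start of a period. In the opening rounds, every entry of $P_t^k$ is at least $1/(2n)$. After these rounds, (9) therefore gives $[M_t]_{a_1a_1}\ge\gamma^{rw}\mu/(4n^2)$.

Phase $j$ multiplies the diagonal entry at $a_j$ by $(\gamma+\beta)^w$. Hand-over $j$ makes the diagonal entry at $a_{j+1}$ at least $2^{-8}$ times the result. Over a full period, $\mathbf 1^\top M_t\mathbf 1$ is thus multiplied by at least

$$\frac{\big(2^{-8}(\gamma(\gamma+\beta))^w\big)^r}{4n^2}\ge\frac{2^{56r}}{2^8r^2}>1 .$$

Since $\operatorname{tr}M_t\ge\mathbf 1^\top M_t\mathbf 1/n$, the sum (2) diverges, which is a contradiction.

So the regret is infinite for every $\alpha\ge16/\zeta$. For smaller $\alpha$, (12) gives $R_k(\alpha,1)\ge1/(2\alpha)\ge\zeta/32$. □
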